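# Transferable Masks for Zeroth-Order Fine-Tuning Are Sparsifiers of the Fisher Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models can be fine-tuned with forward passes alone, on a small set of weights chosen once from pre-training statistics. We determine which fixed sets work in deep nonlinear networks and how small they can be. We read the Kronecker-factored Fisher diagonal of a layer as a weighted bipartite graph on its neurons. We prove that zeroth-order training on a sparsifier of this graph follows the trajectory of full first-order fine-tuning. One deterministic mask works for all tasks whose full fine-tuning is smooth and keeps each neuron's signals near their pre-training size. Error $\varepsilon$ requires $O(n/\varepsilon^2)$ of the $n^2$ weights of a layer of width $n$. The constant depends on depth and training time, but not on width. We prove a matching lower bound, and show that being a sparsifier is also necessary for tracking. For a power-law Fisher diagonal, both the top-$k$ Fisher mask and the uniformly random mask need nearly $n^2$ weights in the worst case.

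## 1 Introduction

Backpropagation through a large language model (LLM) needs more memory than most personal devices have. Zeroth-order (ZO) optimization avoids it by using only loss values [1]. Guo et al. [2] combine ZO with a *static mask*. They train the 0.1% of weights with the largest pre-training Fisher information and quantize the rest. In their experiments this one mask matches full ZO fine-tuning across tasks, and they ask how far the sparsity can be pushed.

**What Is Known About Static Masks.** The convergence theorem in [2] concerns a mask reselected from the true gradient at each step, and it bounds a gradient norm. It does not cover the static mask and makes no comparison with full fine-tuning. Capturing part of the gradient guarantees some descent, but the masked problem may have much worse solutions than the full one. Linearizing the network removes part of the difficulty, at the price of ruling out feature learning. This leaves a question:

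*Which masks, chosen before the task is known, reproduce full fine-tuning of a nonlinear network, and how few weights can they contain?*

**Our Proposal: Sparsify the Fisher Graph.** A layer's gradient is an average of outer products, and it affects the model only through its action on activations and backpropagated signals. Spectral graph sparsification preserves this action with a bounded number of edges per vertex. We use the edges of a sparsifier as the mask and its reweighting as the learning rates.

**Summary of Contributions.**

- We prove that ZO fine-tuning on a sparsifier tracks full SGD in deep nonlinear networks (Theorem 1). For random networks in the feature-learning scaling, no assumption on the trajectory is needed (Corollary 1).
- We prove a converse for every Fisher profile. The necessary mask size is governed by the number of *neurons* that carry the Fisher mass (Theorem 2).
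- We show that $n/\varepsilon^2$ weights are necessary even for a task-specific mask, and that $\Omega(n)$ forward passes are necessary for any ZO method (Theorem 3).
- We separate sparsifiers from top-$k$ and random masks by a factor close to $n$ (Corollary 2).

## 2 Background and Related Works

### 2.1 Networks and Zeroth-Order Optimization

**Networks.** A network has $D$ trainable linear layers, each with at most $n$ rows and $n$ columns. On an example $x$ it computes

$$h_l=\phi_l(x;z_1,\dots,z_{l-1}),\qquad z_l=W_lh_l,\qquad f(W;x)=\phi_{D+1}(x;z_1,\dots,z_D),$$

where $f$ is the loss. The arrays $h_l$ and $z_l$ have one row per neuron and one column per token. The maps $\phi_l$ contain everything that is frozen. The backpropagated signals are given by $u_{D+1}=1$ and

$$\delta_l=\sum_{m>l}(\partial_{z_l}\phi_m)^*u_m,\qquad u_l=W_l^\top\delta_l. \tag{1}$$

On a finite batch, inner products are summed over tokens and averaged over examples, so $\|\cdot\|$ is a root mean square. We usually drop the layer index and write $h_j$ and $\delta_i$ for rows. The batch gradient of a layer is $G_{ij}=\langle\delta_i,h_j\rangle$.

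**Definition 1 (Full fine-tuning).** Given pre-trained weights $W^{(0)}=W$ and arbitrary batches $\mathcal B_0,\dots,\mathcal B_{T-1}$, set $W^{(t+1)}=W^{(t)}-\eta G_t$, where $G_t$ is the gradient on $\mathcal B_t$. The training time is $\tau=\eta T$.

**ZO estimators.** A gradient on $k$ weights can be estimated by $k$ finite differences. It can also be estimated by simultaneous perturbation (SPSA) [3], which takes two forward passes per random direction. We analyze both.

### 2.2 Sparsity in Fine-Tuning

Fixed Fisher masks go back to Sung et al. [4], and recent experiments find that they sustain learning over a whole run [5]. Later sparse ZO methods adapt the mask to curvature [6], or use weight-activation scores and analyze the gradient energy captured [7]. Xu and Zhang [8] study random masks with large learning rates in an overparameterized linear model. Expressivity theorems for normalization parameters [9] and low-rank updates [10] show that good weights exist, without showing that training finds them. We know of no earlier theorem in which a static mask of vanishing density tracks full fine-tuning of a deep network outside the linearized regime.

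Expanders and spectral sparsifiers have been used to design or prune the network itself [11, 12], whereas we sparsify only the update. The closest mathematical precedent is deterministic matrix completion. Heiman, Schechtman and Shraibman [13] showed that expanders and sparsifiers sample matrices of small factorization norm faithfully, and Lemma 2(iii) is an estimate of that kind. Cut norms have also been used to compare particle dynamics on sparse and complete graphs [14].

## 3 Reaching the Sparsity Limit in ZO Fine-Tuning

### 3.1 The Fisher Graph and Its Sparsifiers

Give each layer a *profile*: unit vectors $a$ and $b$ with positive entries, indexed by its input and output neurons. The results hold for any profile. The intended choice takes $a_j$ and $b_i$ proportional to the pre-training values of $\|h_j\|$ and $\|\delta_i\|$. Then $b_i^2a_j^2$ is the normalized diagonal of the Kronecker-factored Fisher matrix [15]. The *Fisher graph* is the complete bipartite graph with these edge weights.

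**Definition 2 (Sparsifier).** A nonnegative matrix $M$ is *balanced* if $\sum_jM_{ij}a_j^2\le2$ for all $i$ and $\sum_iM_{ij}b_i^2\le2$ for all $j$. It is an *$\varepsilon$-sparsifier* if, in addition,

$$\sum_ib_i^2\Big\|\sum_j(M_{ij}-1)a_j^2v_j\Big\|^2\le\varepsilon^2,\qquad \sum_ja_j^2\Big\|\sum_i(M_{ij}-1)b_i^2v_i\Big\|^2\le\varepsilon^2 \tag{2}$$

for all families of vectors of norm at most 1 in any Euclidean space. The mask is the support of $M$.

We count the neurons that carry the Fisher mass by

$$N(\theta)=\min\{|I|+|J|:\ \|b_{I^c}\|\le\theta,\ \|a_{J^c}\|\le\theta\}\le 2n,$$

where a set subscript means that the other entries are set to zero.

**Lemma 1.** For every profile and every $\varepsilon\in(0,1]$, there is an $\varepsilon$-sparsifier with at most $64\,N(\varepsilon/4)/\varepsilon^2$ nonzero entries.

The construction is deterministic and uses the theorem of Batson, Spielman and Srivastava [16]. Effective-resistance sampling [17] gives a simpler rule with $O(n\log n/\varepsilon^2)$ entries: sample $(i,j)$ with probability proportional to $a_j^2+b_i^2$, and weight it by the inverse sampling rate. Thus an entry is scored by its Fisher row sum plus its Fisher column sum.

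### 3.2 Our Proposal: ZO Fine-Tuning on a Sparsifier

The device stores frozen weights $\widehat W$, possibly quantized, with $\|\widehat W_l-W_l\|_{\rm op}\le\gamma\le1$. It trains an update $U$ supported on the masks, starting from $U_0=0$. Let $k$ be the total number of trainable weights and fix a safety factor $B\ge1$.

**Definition 3 (Sparsified ZO-SGD).** Let $F_t(U)$ be the loss of $\widehat W+U$ on $\mathcal B_t$, and let $\mu>0$ be a perturbation scale.

*(a) Coordinate form, $k+1$ forward passes per step.* Estimate each masked partial derivative by a finite difference $\hat g_{ij}$ with step $\mu$, and set

$$U_{ij}\leftarrow U_{ij}-\eta M_{ij}\operatorname{clip}(\hat g_{ij},\pm B^2b_ia_j).$$

*(b) SPSA form, $2q$ forward passes per step.* Draw $q$ independent directions $P$ with independent entries $P_{ij}=\pm\sqrt{M_{ij}}$, and set

$$U\leftarrow\Pi\Big(U-\frac\eta q\sum_P\frac{F_t(U+\mu P)-F_t(U-\mu P)}{2\mu}\,P\Big),$$

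where $\Pi$ clips each entry to the box

$$|U_{ij}|\le\tau B^2M_{ij}b_ia_j. \tag{3}$$

Form (a) stays in this box automatically.

### 3.3 Theoretical Guarantee

We normalize activations to have norm of order one. An elementwise activation $\sigma$ then acts as $z\mapsto n^{-1/2}\sigma(\sqrt n z)$.

**Assumption 1 (Regularity).** We have $\|W_l\|_{\rm op}\le\Lambda$. Each $\phi_l(x;\cdot)$ is $C^1$, and its norm and the operator norm of its derivative $\partial\phi_l$ are at most $\Lambda(1+\|z\|)^\Lambda$.

The condition on $\phi_l$ holds with a width-independent $\Lambda$ for tanh and GELU, residual connections, and RMS normalization with a positive stabilizer. It also holds for softmax attention on these normalized vectors, with fixed numbers of heads and tokens.

We measure how far a task departs from the profile by its *leak*:

$$\operatorname{leak}(h)^2=\sum_j(\|h_j\|-Ba_j)_+^2,\qquad \operatorname{leak}(\delta)^2=\sum_i(\|\delta_i\|-Bb_i)_+^2 .$$

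**Assumption 2 (The full run).** For each $t<T$, the signals of $W^{(t)}$ on $\mathcal B_t$ satisfy the following for some $\xi\le1$ and $\beta\ge0$.

1. In every layer, $\operatorname{leak}(h)\le\xi$ and $\operatorname{leak}(\delta)\le\xi$.
2. For every $l\le D+1$, we have $\|(\partial\phi_l(z')-\partial\phi_l(z))^*u_l\|\le\beta\|z'-z\|+\xi$. Here $z'$ ranges over the layer outputs on $\mathcal B_t$ at weights within operator-norm distance $1+2\tau B^2$ of $W$.

Item 1 restricts only the size of each neuron's signals, so the features themselves may change completely. Item 2 is smoothness at the iterates of the full run. For an elementwise activation with $|\sigma'|,|\sigma''|\le1$, it holds whenever the entries of $u_l$ exceeding $\beta/\sqrt n$ in size have total norm at most $\xi/2$. Neither item refers to the sparse run.

Throughout, $C$ denotes a quantity bounded by $(2+B+\tau)^c$, where $c$ depends only on $D$ and $\Lambda$.

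**Theorem 1 (Sparsifiers reproduce full fine-tuning).** Let every layer use an $\varepsilon$-sparsifier with $\varepsilon\in(0,1]$, and let $\mu$ be sufficiently small. Under Assumptions 1 and 2, put

$$K=C\big(1+\eta C(1+\beta)\big)^T\le Ce^{C(1+\beta)\tau}.$$

Take any $t\le T$ and any training or test batch on which the activations of $W^{(t)}$ have leak at most $\xi$.

**(a)** In the coordinate form, the layer outputs and losses of $\widehat W+U_t$ and $W^{(t)}$ on this batch differ by at most

$$K(\varepsilon+\xi+\gamma).$$

**(b)** The SPSA form satisfies the same bound in root mean square over its directions, under two further conditions. First, $q\ge\eta k/\varepsilon^2$. Second, activations on the training batches have zero leak throughout the box (3), as bounded activations can ensure.

**(c)** Some update supported on the masks achieves error $C(\varepsilon+\xi+\gamma)$, which is polynomial in $\tau$.

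The proof is in Appendix B. The mask depends only on the profile and $\varepsilon$, so the theorem holds for all admissible tasks at once.

By Lemma 1, $k\le128Dn/\varepsilon^2$. If $N(\varepsilon/4)$ is bounded, then $k$ does not grow with the width at all. Form (b) needs only $O(T+\tau k/\varepsilon^2)$ forward passes, and one direction per step suffices when $\eta\le\varepsilon^2/k$.

**Why a direct stability argument fails.** For a flat profile, the sparse update can be about $\varepsilon\sqrt n$ times larger than the dense one in Frobenius norm. The two runs are therefore far apart in parameter space. The sparse run may also develop large signals on single neurons, which $M$ would amplify. We compare the sparse run with the *sparsified* full run, in a norm weighted by $M$. Each first-order error term then contains a signal of the full run, which the profile controls. Clipping reduces the remaining second-order term to first-order ones.

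### 3.4 Feature Learning Without Assumptions on the Trajectory

Consider the network

$$h_1=n^{-1/2}\tanh(Ax),\qquad h_{l+1}=n^{-1/2}\tanh(\sqrt n\,W_lh_l),$$

with prediction $\langle v,h_{D+1}\rangle$ and logistic loss. All entries are independent: $N(0,1)$ in $A$, and $N(0,1/n)$ in $W_l$ and $v$. Only the $W_l$ are trained. This is the maximal-update scaling, in which hidden features move by order one as $n\to\infty$ [18].

**Corollary 1.** Fix $D$, $\eta$, $T$, the batches and $\omega\in(0,1)$. There is a constant $C_\omega$ with the following property. For each $\varepsilon\in(0,1]$, run form (a) with $\widehat W=W$, the flat profile, a suitable $B$, and the masks of Lemma 1, which have at most $128n/\varepsilon^2$ weights per layer. Then almost surely

$$\limsup_{n\to\infty}\ \sup_x\big|\text{sparse prediction}-\text{full prediction}\big|\le C_\omega\,\varepsilon^{1-\omega}.$$

## 4 Lower Bounds

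We answer three research questions.

- **RQ1:** Must a transferable mask be a sparsifier?
- **RQ2:** Can any method use fewer weights or forward passes?
- **RQ3:** How do top-$k$ and random masks compare?

All examples have one layer, $W=\widehat W=0$, $T=B=1$, $\xi=0$, $\beta\le1$ and $\Lambda,\tau\le2$. Theorem 1 applies to them with an absolute constant $K$. "Error" means the distance from the layer output of full fine-tuning. Proofs are in Appendix C.

### 4.1 RQ1: Necessity for Every Profile

Define the cut norm

$$\operatorname{cut}(M)=\max_{s_i,s'_j\in\{\pm1\}}\sum_{i,j}b_i^2a_j^2(M_{ij}-1)s_is'_j .$$

**Theorem 2.** Fix any profile.

**(a)** For every $M$, there are a task and a zero-leak test input on which the coordinate form has error at least $\operatorname{cut}(M)$. Conversely, every balanced $M$ is a $\sqrt{6\operatorname{cut}(M)}$-sparsifier.

**(b)** If a mask misses a block $I\times J$, then on some task every update supported on it has error at least $\|b_I\|\,\|a_J\|^2$.

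**(c)** Every mask with fewer than $N(\theta)/2$ weights has error above $\theta^2$ on some task, whatever optimizer is used.

A sequence of balanced masks therefore has vanishing worst-case tracking error if and only if its cut norm vanishes. For tasks with zero leak and $\gamma=0$, the smallest static mask with worst-case error $\varepsilon$ has size between

$$\tfrac12N(\sqrt\varepsilon)\qquad\text{and}\qquad 64K^2N\big(\varepsilon/(4K)\big)/\varepsilon^2 .$$

Some restriction on the leak is unavoidable. If a mask omits the entry $(i,j)$, it has error 1 on the task with input $e_j$, loss $-z_i$ and $\eta=1$.

### 4.2 RQ2: Weights and Forward Passes

**Theorem 3.** Take an $n\times n$ layer with the flat profile.

**(a)** There is a single task on which every update with at most $k$ nonzero entries, where $k+n\le n^2/4$, has error at least $\sqrt{n/(8(n+k))}$.

**(b)** Every randomized algorithm that makes at most $n/2$ exact loss evaluations has error above $1/50$, with probability at least $1/2$, on some task. This holds even if it may change all the weights.

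Thus $\Theta(n/\varepsilon^2)$ is the exact order for small $\varepsilon$ with $\varepsilon\ge n^{-1/2}$. In this worst case, knowing the task before choosing the mask saves only a constant factor. The linear dependence of the number of forward passes on the width is also optimal.

### 4.3 RQ3: Top-k and Random Masks

Consider the profile $a_j^2=b_j^2=1/(jH_n)$, where $H_n$ is the harmonic number. At $n=4096$, its top 0.1% of entries carry about half of the Fisher mass, which is the concentration reported in [2].

**Corollary 2.** Fix $\alpha\in(0,1)$ and let $k\le n^{2-\alpha}$. For this profile, the top-$k$ Fisher mask has worst-case error at least $(\alpha/2)^{3/2}-o(1)$, whatever optimizer is used. The same holds for a uniformly random mask with probability $1-o(1)$.

A sparsifier reaches any fixed error with $O(n)$ weights. The top-$k$ mask misses the connections among the many quiet neurons, and the random mask misses those among the few loud ones. These are worst-case statements, and they do not conflict with the success of top-$k$ masks on particular benchmarks.

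## 5 Conclusion

Sparsifiers of the Fisher graph give static masks that reproduce full fine-tuning in nonlinear networks. The limiting density is of order one over the width, and it is smaller when few neurons carry the Fisher mass.

The result has limits. The tracking constant is exponential in training time and has a poor worst-case dependence on depth, so it does not certify a density of 0.1% at present widths. The reference run is SGD, not Adam. ReLU and unbounded gated units are not covered with width-independent constants. We verified Assumption 2 for the networks of Corollary 1, but have not measured it on trained LLMs and report no experiments.

# Appendix

## A Notations

| Symbol | Meaning |
|---|---|
| $\odot$ | entrywise product |
| $M-1$ | $M$ minus the all-ones matrix |
| $\lVert X\rVert_M^2$ | $\sum_{i,j}M_{ij}X_{ij}^2$ |
| $h,z,\delta,u$ | signals of the full run |
| $h',z',\delta',u'$ | signals of the sparse run |
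| tame | having zero leak |
| $h^\circ,\delta^\circ$ | $h,\delta$ with each oversized row scaled down to norm $Ba_j$ or $Bb_i$ |

The arrays $h^\circ$ and $\delta^\circ$ are tame and have norm at most $B$. Also $\|h-h^\circ\|=\operatorname{leak}(h)$, and likewise for $\delta$.

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 1

We use the following form of the theorem in [16]. For $\theta\in(0,1)$, every weighted graph with $m$ vertices and Laplacian $L$ has a reweighted subgraph with at most $4m/\theta^2$ edges whose Laplacian satisfies $(1-\theta)L\preceq\tilde L\preceq(1+\theta)L$.

Put $\theta=\varepsilon/4$, choose $I,J$ attaining $N(\theta)$, and apply the theorem to the Fisher graph restricted to $I\times J$. Write the new edge weights as $M_{ij}b_i^2a_j^2$, and set $M=0$ elsewhere. The size bound follows. Comparing the diagonals of $L$ and $\tilde L$ shows that $M$ is balanced.

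Let $Q$ be diagonal with entries $b_i^2$ for $i\in I$ and $a_j^2$ for $j\in J$. The degrees of the restricted graph are at most these entries, so $L\preceq2Q$. Hence

$$\|Q^{-1/2}(\tilde L-L)Q^{-1/2}\|_{\rm op}\le2\theta .$$

Up to sign, an off-diagonal block of this matrix is $R_{ij}=b_i(M_{ij}-1)a_j$. Therefore

$$\sum_{i\in I}b_i^2\Big\|\sum_{j\in J}(M_{ij}-1)a_j^2v_j\Big\|^2=\sum_{i\in I}\Big\|\sum_{j\in J}R_{ij}\,a_jv_j\Big\|^2\le4\theta^2 .$$

In the square root of the first sum in (2), the columns outside $J$ add at most $\theta^2$ and the rows outside $I$ add at most $\theta$. The total is at most $3\theta+\theta^2\le\varepsilon$. The second sum is symmetric. ∎

For the sampling rule in Section 3.1, note that the normalized Laplacian of the Fisher graph has nonzero eigenvalues 1 and 2. The leverage score of the edge $(i,j)$ is therefore at most $b_i^2a_j^2(b_i^{-2}+a_j^{-2})=a_j^2+b_i^2$, and these bounds sum to at most $2n$.

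### B.2 Four Estimates

**Lemma 2.** Let $M$ be an $\varepsilon$-sparsifier.

(i) If $|X_{ij}|\le s\,b_ia_j$ on the mask, then $\|M\odot X\|_{\rm op}\le2s$.

(ii) If $h$ is tame, then $\|(M\odot X)h\|\le\sqrt2B\|X\|_M$.

(iii) Let $G_{ij}=\langle\delta_i,h_j\rangle$ with $\delta,h$ tame, and let $\tilde h$ be tame on a possibly different batch. Then $\|((M-1)\odot G)\tilde h\|\le B^3\varepsilon$.

(iv) If $|X_{ij}|\le p_ia_j+b_ir_j$, then $\|X\|_M\le\sqrt2(\|p\|+\|r\|)$.

Parts (ii) and (iii) also hold for the transposed matrices acting on tame backpropagated signals.

*Proof.* (i) By Cauchy–Schwarz and balance,

$$|y^\top(M\odot X)x|\le s\Big(\sum_{i,j} M_{ij}y_i^2a_j^2\Big)^{1/2}\Big(\sum_{i,j} M_{ij}b_i^2x_j^2\Big)^{1/2}\le2s\|y\|\|x\|.$$

(ii) Row $i$ has norm at most $B\sum_jM_{ij}|X_{ij}|a_j\le\sqrt2B(\sum_jM_{ij}X_{ij}^2)^{1/2}$. Square and sum over $i$.

(iii) The vectors $v_j=h_j\otimes\tilde h_j/(B^2a_j^2)$ have norm at most 1. Row $i$ is obtained from $B^2\sum_j(M_{ij}-1)a_j^2v_j$ by contracting the first tensor factor with $\delta_i$. This contraction has operator norm $\|\delta_i\|\le Bb_i$. Now apply (2).

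(iv) Balance gives $\sum_{i,j} M_{ij}p_i^2a_j^2\le2\|p\|^2$ and $\sum_{i,j} M_{ij}b_i^2r_j^2\le2\|r\|^2$.

The transposed statements follow by symmetry. ∎

### B.3 Comparing the Two Networks

**A priori bounds.** Assumption 2 gives $\|G_t\|_{\rm op}\le\|\delta\|\|h\|\le(B+1)^2$. Lemma 2(i) gives $\|U\|_{\rm op}\le2\tau B^2$ throughout the box (3). So all weight matrices in both runs have operator norm at most $C$.

By Assumption 1 and induction over layers, all forward signals have norm at most $C$ on every example. Each $\phi_l$ is $C$-Lipschitz on a ball containing them. By (1), all backward signals also have norm at most $C$.

**The comparison point.** In each layer, let $(G_t^\circ)_{ij}=\langle\delta_i^\circ,h_j^\circ\rangle$, computed at step $t$ of the full run. Put

$$\Delta_t=W^{(t)}-W,\qquad V_t=-\eta\sum_{s<t}G_s^\circ .$$

Since $\|G_s-G_s^\circ\|_{\rm op}\le(2B+1)\xi$, we have

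$$|(V_t)_{ij}|\le\tau B^2b_ia_j,\qquad\|V_t-\Delta_t\|_{\rm op}\le C\xi. \tag{4}$$

For $U$ in the box, define $E$ on the mask by $U=M\odot(V_t+E)$, and set

$$\rho^2=\sum_{\text{layers}}\|E\|_M^2+(\varepsilon+\xi+\gamma)^2 .$$

**Lemma 3.** Compare $W'=\widehat W+U$ with $W^{(t)}$. On any batch where the activations of $W^{(t)}$ have leak at most $\xi$,

$$\|h'-h\|+\|z'-z\|\le C\rho .$$

On $\mathcal B_t$ we also have $\|\delta'-\delta\|\le C(1+\beta)\rho$.

*Proof.* In each layer,

$$W'-W^{(t)}=(\widehat W-W)+(V_t-\Delta_t)+(M-1)\odot V_t+M\odot E .$$

Apply this to $h^\circ$. By (4) and Lemma 2(ii)–(iii), the four terms have norms at most $\gamma B$, $C\xi$, $\tau B^3\varepsilon$ and $\sqrt2B\|E\|_M$. Since $\|W'-W^{(t)}\|_{\rm op}\le C$, the remainder $h-h^\circ$ contributes at most $C\xi$. The same argument applies to the transpose on $\mathcal B_t$. Hence

$$\|(W'-W^{(t)})h\|\le C\rho,\qquad\|(W'-W^{(t)})^\top\delta\|\le C\rho. \tag{5}$$

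For the forward pass, we have

$$z'_l-z_l=W'_l(h'_l-h_l)+(W'_l-W_l^{(t)})h_l,\qquad \|h'_l-h_l\|\le C\sum_{m<l}\|z'_m-z_m\| .$$

Induction on $l$ with (5) gives the first claim.

For the backward pass, $u'_{D+1}=u_{D+1}$, and

$$u'_l-u_l=W_l'^\top(\delta'_l-\delta_l)+(W'_l-W_l^{(t)})^\top\delta_l,$$

$$\delta'_l-\delta_l=\sum_{m>l}\partial_{z_l}\phi_m(z')^*(u'_m-u_m)+\sum_{m>l}\big(\partial_{z_l}\phi_m(z')-\partial_{z_l}\phi_m(z)\big)^*u_m .$$

By Assumption 2 and the first claim, the last sum has norm at most $C(1+\beta)\rho$. Downward induction on $l$ with (5) gives the second claim. ∎

### B.4 Proof of Theorem 1

Let $E_t$ and $\rho_t$ correspond to $U_t$, so that $\rho_0=\varepsilon+\xi+\gamma$. The loss is $C$-Lipschitz in $z$ on the relevant ball. By Lemma 3, it therefore suffices to bound $\rho_t$.

Let $g_{ij}=\langle\delta'_i,h'_j\rangle$ be the exact gradient of the sparse run at step $t$. Put $p_i=\|\delta'_i-\delta_i^\circ\|$ and $r_j=\|h'_j-h_j^\circ\|$. Lemma 3 and Assumption 2 give

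$$\|p\|+\|r\|\le C(1+\beta)\rho_t. \tag{6}$$

Expanding the inner product gives

$$|g_{ij}-(G_t^\circ)_{ij}|\le B(p_ia_j+b_ir_j)+p_ir_j. \tag{7}$$

The finitely many batch losses are $C^1$ and the box is compact. So finite differences converge uniformly to the corresponding derivatives as $\mu\to0$.

**Part (a).** Choose $\mu$ so that $|\hat g_{ij}-g_{ij}|\le\varepsilon b_ia_j$ throughout the box. The entry $(G_t^\circ)_{ij}$ lies in the clipping interval. Clipping $g_{ij}$ therefore does not increase its distance from that entry, and it caps this distance at $2B^2b_ia_j$. Moreover,

$$\min(p_ir_j,\,2B^2b_ia_j)\le\sqrt2B\sqrt{(p_ia_j)(b_ir_j)}\le B(p_ia_j+b_ir_j).$$

With (7), this gives

$$|\operatorname{clip}(\hat g_{ij})-(G_t^\circ)_{ij}|\le2B(p_ia_j+b_ir_j)+\varepsilon b_ia_j .$$

By Lemma 2(iv) and (6), we get $\|\operatorname{clip}(\hat g)-G_t^\circ\|_M\le C(1+\beta)\rho_t$. Since $E_{t+1}=E_t-\eta(\operatorname{clip}(\hat g)-G_t^\circ)$ on the mask,

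$$\rho_{t+1}\le\big(1+\eta C(1+\beta)\big)\rho_t .$$

Iterating proves (a).

**Part (b).** In this part, $\|\cdot\|_M^2$ is summed over layers. Now $h'$ is tame, so $r_j\le2Ba_j$ and $p_ir_j\le2Bp_ia_j$. Thus (6), (7) and Lemma 2(iv) give

$$\|g-G_t^\circ\|_M\le C(1+\beta)\rho_t$$

without clipping. Also $|g_{ij}|\le B\|\delta'_i\|a_j$, so $\|g\|_M\le C$.

Work in the coordinates $Y_{ij}=U_{ij}/M_{ij}$ on the mask. With exact directional derivatives, one direction yields the estimator

$$\tilde g_{ij}=\langle g,P\rangle P_{ij}/M_{ij}.$$

It satisfies $\mathbb E\tilde g=g$ and $\mathbb E\|\tilde g\|_M^2=k\|g\|_M^2$. The average of $q$ copies therefore has variance at most $Ck/q\le C\varepsilon^2/\eta$.

Choose $\mu$ so that every finite difference is within $\varepsilon/\sqrt k$ of $\langle g,P\rangle$. This changes the estimator by at most $\varepsilon$ in $\|\cdot\|_M$. By (4), $V_{t+1}$ lies in the box for $Y$, so the projection cannot increase $\|Y-V_{t+1}\|_M$. Conditionally on the past, Minkowski's inequality now gives

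$$\big(\mathbb E\rho_{t+1}^2\big)^{1/2}\le\Big(\big(1+\eta C(1+\beta)\big)^2\rho_t^2+C\eta\varepsilon^2\Big)^{1/2}+\eta\varepsilon .$$

Since $\varepsilon\le\rho_t$, the right side is at most $(1+\eta C(1+\beta))\rho_t$ after enlarging $C$. Squaring, taking expectations and iterating proves (b).

**Part (c).** Take $U=M\odot V_t$, which lies in the box by (4). Then $E=0$, and Lemma 3 gives the bound. ∎

### B.5 Proof of Corollary 1

A fixed number of SGD steps on this network is a tensor program [18]. The Master Theorem of [18] states that, for the vectors of such a program, the coordinate average of any pseudo-Lipschitz function converges almost surely to a finite deterministic limit. Its vectors include $\sqrt n\,y$, where $y$ is $v$ or a signal $u_l(x)$ or $\delta_l(x)$ at a training example and a step $t<T$. Applying the theorem to $\nu$-th moments gives, for every $\nu>2$,

$$\limsup_{n\to\infty}\sum_jy_j^2\,\mathbf 1\{\sqrt n|y_j|>B\}\le C_\nu B^{2-\nu}. \tag{8}$$

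Almost surely, $\|W_l\|_{\rm op}\le3$ and $\|v\|\le2$ for large $n$, so Assumption 1 holds with an absolute $\Lambda$. For $B\ge1$, the activations on every input have zero leak. By (8), the leak of $\delta$ is $O(B^{1-\nu/2})$.

For smoothness, use

$$|y_j|\,\big|\tanh'(\sqrt nz'_j)-\tanh'(\sqrt nz_j)\big|\le B|z'_j-z_j|+|y_j|\,\mathbf 1\{\sqrt n|y_j|>B\}.$$

Take $y=u_l$ for the hidden layers. For the loss, take $y=v$ and use that the logistic loss has bounded first and second derivatives. So Assumption 2 holds with $\beta=O(B)$ and $\xi=O(B^{1-\nu/2})$, once $B$ is large enough that $\xi\le1$.

Because $T$ is fixed, $K=O(B^{c'})$ for some $c'>0$ independent of $\nu$. Choose $B=\varepsilon^{-\omega/c'}$, and then choose $\nu$ so large that $\xi=O(\varepsilon)$. Theorem 1(a), applied to each single test input, gives error $O(\varepsilon^{1-\omega})$ in $z_D$ and hence in the prediction. For $\varepsilon$ bounded away from zero, the claim follows because predictions are bounded by $\|v\|$. ∎

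## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 2

**(a)** Train with $\eta=1$ on the input $a$ and the loss $-\langle b,z\rangle$. Full fine-tuning gives $ba^\top$. Finite differences are exact and clipping is inactive, so the sparse run gives $M\odot ba^\top$. Let $s,s'$ attain the cut norm and test on $a\odot s'$. The inner product of the output difference with the unit vector $b\odot s$ is $\operatorname{cut}(M)$.

For the converse, let $w_i=\sum_j(M_{ij}-1)a_j^2v_j$. Balance gives $\|w_i\|\le3$. Grothendieck's inequality [19] states that replacing the signs in the cut norm by vectors of norm at most 1 increases the maximum by a factor less than 2. Taking the vectors $w_i/\|w_i\|$ and $v_j$ gives

$$\sum_ib_i^2\|w_i\|^2\le3\sum_ib_i^2\|w_i\|\le6\operatorname{cut}(M).$$

The second inequality in (2) is symmetric.

**(b)** Train with $\eta=1$ on the input $a_J$ and the loss $-\langle b_I,z\rangle$. The fully fine-tuned output is $\|a_J\|^2b_I$. For every $U$ supported on the mask, $Ua_J$ vanishes on $I$.

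**(c)** The mask touches fewer than $N(\theta)$ rows and columns in total. So either its untouched rows $I$ have $\|b_I\|>\theta$, or its untouched columns $J$ have $\|a_J\|>\theta$. Apply (b), taking all columns in the first case and all rows in the second. The error exceeds $\theta^2$, since $\theta<1$. ∎

### C.2 Proof of Theorem 3

Let $w=n^{-1/2}(1,\dots,1)^\top$.

**(a)** Use the loss $\frac12\|z-y\|^2$. Half of the batch has input $w$ and label $w$. The other half runs uniformly over the inputs $n^{-1/2}s$ with $s\in\{\pm1\}^n$, and has label 0. All leaks at the start are zero, and the batch loss is

$$F(U)=\tfrac14\|Uw-w\|^2+\tfrac1{4n}\|U\|_F^2 .$$

One step with $\eta=2$ gives $ww^\top$, whose loss is $1/(4n)$.

Suppose row $i$ of $U$ has $k_i$ nonzero entries with sum $m_i$. If $k_i\ge1$, the row contributes at least

$$\frac1{4n}\Big((m_i-1)^2+\frac{m_i^2}{k_i}\Big)\ge\frac1{4n(k_i+1)}$$

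to $F(U)$. The final bound also holds when $k_i=0$. By convexity, $F(U)\ge n/(4(n+k))$.

The quantity $\sqrt{2F}$ is the distance from the outputs to the labels. By the triangle inequality, the error is at least

$$\sqrt{\frac n{2(n+k)}}-\sqrt{\frac1{2n}}\ge\sqrt{\frac n{8(n+k)}},$$

where we used $n+k\le n^2/4$.

**(b)** For $y\in[-1,1]^n$, use the input $w$, the loss $-\langle y,z\rangle/\sqrt n$ and $\eta=1$. The fully fine-tuned output is $y/\sqrt n$, and each loss evaluation is a linear measurement of $y$. Fix the algorithm's randomness. To succeed, it must estimate $y$ within $\sqrt n/50$.

Suppose first that $y\sim N(0,I_n)$. Given the adaptive measurements, $y$ is a standard Gaussian on an affine subspace of dimension $m\ge n/2$. A ball has the largest Gaussian measure when it is centered at the mean. So the success probability is at most

$$\Pr(\chi_m^2\le n/2500)\le\Big(\frac{en}{2500m}\Big)^{m/2}\le(e/1250)^{n/4}.$$

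The uniform density on $[-1,1]^n$ is at most $(\pi e/2)^{n/2}$ times the Gaussian density. For uniform $y$, the success probability is therefore at most

$$(\pi^2e^3/5000)^{n/4}<1/2 .$$

Averaging over the algorithm's randomness gives a fixed $y$ on which it fails with probability at least $1/2$. ∎

### C.3 Proof of Corollary 2

The entry $(i,j)$ has smaller Fisher weight than each of the other $ij-1$ entries $(i',j')$ with $i'\le i$ and $j'\le j$. So the top-$k$ mask contains only entries with $ij\le k$. It misses $I\times I$ for $I=\{i>n^{1-\alpha/2}\}$, and $\|a_I\|^2=\alpha/2+o(1)$.

For a uniformly random mask, take $I=\{i\le n^{\alpha/2}/\log n\}$. The expected number of mask entries in $I\times I$ is at most $1/\log^2n$, and again $\|a_I\|^2=\alpha/2+o(1)$.

Theorem 2(b) gives the claimed error in both cases. ∎
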